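\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ep}{\mbox{\scriptsize\textcircled{$\dagger$}}}
\newcommand{\rg}{\mathscr{R}}
\newcommand{\nl}{\mathscr{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\DR}{\mathbb{DR}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}

\title{The Dual Core-EP Inverse as a Derivative\\ and the Existence of Dual Schur Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

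\begin{document}
\maketitle

\begin{abstract}
A dual matrix $A+\epsilon B$ records the value and the velocity of a matrix curve. Assuming that its dual core-EP generalized inverse exists, we determine when this inverse gives the derivative of the core-EP inverse along some real curve with that value and velocity. For $C^1$ curves this happens if and only if $m=\Ind(A)$ explicit traces vanish. For $C^\infty$ or analytic curves it happens if and only if the nilpotent block of the dual core-EP decomposition is similar to a strictly triangular dual matrix. For rational data, the second condition can be tested in polynomial time when $m\le2$, but is complete for the existential theory of the reals ($\exists\R$) when $m=3$. The same construction shows that the existence of a triangular Schur decomposition is $\exists\R$-complete for dual real matrices and NP-hard for dual complex matrices, even when $A^2=O$.
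\end{abstract}

\section{Introduction}

A dual matrix has the form $\wh A=A+\epsilon B$, where $A$ and $B$ are real matrices and $\epsilon^2=0$. Computing with $\wh A$ is the same as computing to first order with a curve $A(t)=A+tB+o(t)$. For this reason dual matrices are used to carry derivatives in kinematics and in automatic differentiation. For instance, if $A$ is nonsingular, the infinitesimal part of $\wh A^{-1}$ is the derivative of $A(t)^{-1}$ at $t=0$.

Dual generalized inverses are defined by equations, and they need not exist \citep{UPF}. \citet{Wang21} proved that the dual Moore--Penrose inverse exists exactly when $(I-AA^\dagger)B(I-A^\dagger A)=O$. This says that $B$ is tangent to the manifold of matrices with the same rank as $A$. Hence, by the formula of \citet{GP}, a dual Moore--Penrose inverse always comes from a derivative. \citet{WG} studied the dual core inverse, \citet{ZZ} the dual Drazin inverse, and \citet{ZT} dual $(b,c)$-inverses. \citet{SST} introduced the dual core-EP generalized inverse (DCEPGI) for matrices of arbitrary index, together with a block triangular dual core-EP decomposition.

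For index greater than one, the link with derivatives is much less clear. The Drazin and core-EP inverses are continuous only along curves on which the zero eigenvalue keeps its algebraic multiplicity \citep{CM,GCP}. Such curves lie in a set whose singularities are those of the variety of nilpotent matrices. \citet{PPY} found equations for the tangent cones of that variety over algebraically closed fields of characteristic zero, and \citet{Yak} showed that these cones can be nonreduced. A direction in the complex tangent cone does not by itself give a real curve or a smooth one.

A related question is whether the block triangular form of \citet{SST} can be refined to a triangular one. \citet{QC} observed that Schur's theorem fails for dual complex matrices, and identified this failure as the difficulty in building a Jordan theory. They obtained Jordan forms when the standard part is diagonalizable or is a single Jordan block. \citet{PSS} described similarity classes over the dual numbers as orbits of module extensions. To our knowledge, the complexity of deciding triangularizability has not been determined.

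We treat the two questions together. Call a real curve $A(t)=A+tB+o(t)$ a \emph{realization} of $\wh A$ if its core-EP inverse is continuous at $t=0$. The index of $A(t)$ is not restricted. When the DCEPGI exists, its infinitesimal part is the derivative of the core-EP inverse along every realization, so the problem is whether there is one. Our contributions are the following, where $m=\Ind(A)$ and $A^\pi=I-AA^D$.
\begin{itemize}
\item If the DCEPGI exists, then $\wh A$ has a $C^1$ realization if and only if $\tr(A^\pi A^iB)=0$ for $0\le i<m$ (Theorem~\ref{thm:C1}). The proof constructs the curve.
\item A $C^\infty$ or analytic realization exists if and only if the nilpotent block of the dual core-EP decomposition is strictly triangularizable (Theorem~\ref{thm:smooth}). If the DCEPGI exists and $m\le2$, this amounts to the nilpotency of one explicit real matrix (Theorem~\ref{thm:two}).
\item For $m=3$, the existence of an analytic realization is $\exists\R$-complete, and that of a $C^2$ realization is $\exists\R$-hard. This holds even when the DCEPGI and a $C^1$ realization are known to exist (Corollary~\ref{cor:real}).
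\item Over every field, deciding whether an integer dual matrix is triangularizable is polynomial-time equivalent to deciding whether an integer quadratic system is solvable, even if $A^2=O$ (Corollary~\ref{cor:schur}). Thus, unless $\mathrm P=\mathrm{NP}$, no rank or trace test computable in polynomial time characterizes the dual matrices that have a Schur decomposition.
\end{itemize}

Section 2 reduces the realization problem to the nilpotent block. Section 3 proves the trace criterion. Section 4 connects smooth realizations with the Schur decomposition, and Section 5 relates both to polynomial equations. Section 6 lists some open problems.

\section{Preliminary results}

We write $\DR^{n\times n}$ for the set of dual real $n\times n$ matrices and $\F[\epsilon]$ for the dual numbers over a field $\F$. The range, null space, index and Drazin inverse of $A$ are $\rg(A)$, $\nl(A)$, $\Ind(A)$ and $A^D$. If $\Ind(A)=m$, then $A^\pi=I-AA^D$ projects onto $\nl(A^m)$ along $\rg(A^m)$. The nilpotent Jordan block of order $k$, with ones below the diagonal, is $J_k$. We assume $m\ge1$, since for nonsingular $A$ the line $A+tB$ is a realization.

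\begin{definition}[\citealp{SST}]
Let $\wh A=A+\epsilon B\in\DR^{n\times n}$ with $\Ind(A)=m$. The DCEPGI $\wh A^{\ep}$ is a dual matrix $\wh X$ such that
\[
(\wh A\wh X)^T=\wh A\wh X,\qquad \wh A\wh X^2=\wh X,\qquad \wh X\wh A^{m+1}=\wh A^m .
\]
\end{definition}

It is unique when it exists \citep[Theorem 3.2]{SST}. For real matrices the same equations define the core-EP inverse of \citet{PM}, which always exists.

\begin{lemma}[\citealp{Wang16}]\label{lem:wang}
Every $X\in\R^{n\times n}$ can be written as $X=U\begin{bmatrix}T_1&T_2\\O&N\end{bmatrix}U^T$ with $U$ orthogonal, $T_1$ nonsingular and $N$ nilpotent. For any such expression, $X^{\ep}=U\diag(T_1^{-1},O)U^T$.
\end{lemma}

We need a version of this decomposition for all matrices near $A$. Let $d=n-\rank A^m$, and fix a circle that separates $0$ from the other eigenvalues of $A$. For real $X$ near $A$, the spectral projector $\Pi(X)$ for the eigenvalues outside the circle is real and depends analytically on $X$. Choose an orthogonal matrix $[U_1\ U_2]$ with $\rg(U_1)=\rg(A^m)$, and apply the Gram--Schmidt process to $[\Pi(X)U_1\ \ U_2]$. This gives an orthogonal matrix $U(X)$, analytic in $X$, such that
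\begin{equation}\label{eq:local}
X=U(X)\begin{bmatrix}T_1(X)&T_2(X)\\O&\nu(X)\end{bmatrix}U(X)^T .
\end{equation}
Here $T_1(X)$ is nonsingular, $\nu(X)$ has order $d$, and $N=\nu(A)$ is nilpotent of index $m$. Put
\[
\Psi(X)=U(X)\diag\big(T_1(X)^{-1},O\big)U(X)^T .
\]
Expanding \eqref{eq:local} to first order along $A+tB$ gives the dual core-EP decomposition in block form,
\begin{equation}\label{eq:dcep}
\wh A=\wh U\begin{bmatrix}\wh T_1&\wh T_2\\O&\wh N\end{bmatrix}\wh U^T,\qquad \wh U^T\wh U=I,\qquad \wh N=N+\epsilon N_0 .
\end{equation}
We call $\wh N$ the \emph{nilpotent block} of $\wh A$. Part (i) of the next lemma is essentially in \citet[Section 4]{SST}.

\begin{lemma}\label{lem:block}
Let $\wh A$ be as in \eqref{eq:dcep}.
\begin{enumerate}[\rm(i)]
\item $\wh A^{\ep}$ exists if and only if $\wh N^m=O$. In that case $\wh A^{\ep}=\wh U\diag(\wh T_1^{-1},O)\wh U^T$.
\item $\wh N$ is similar to the restriction of $A+\epsilon A^\pi B$ to $\nl(A^m)$, and $\tr(N^iN_0)=\tr(A^\pi A^iB)$ for all $i\ge0$.
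\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\wh N^m=O$, block multiplication shows that the stated matrix satisfies the three equations. Conversely, the equations give $\wh X=\wh A^{2m}\wh X^{2m+1}$, and so $\wh A^m=\wh A^{2m}\wh X^{2m+1}\wh A^{m+1}$. Since $\wh N^m$ has zero standard part, $\wh N^{2m}=O$. Hence the second block row of $\wh U^T\wh A^m\wh U$ vanishes, and $\wh N^m=O$.

(ii) Let $V+\epsilon V_0$ consist of the last $d$ rows of $\wh U^T$. Then
\[
VA=NV,\qquad V_0A+VB=N_0V+NV_0,\qquad \nl(V)=\rg(A^m).
\]
Choose $W$ with $\rg(W)=\nl(A^m)$ and $VW=I$. Then $WV=A^\pi$ and $AW=WN$. Multiplying the second identity on the right by $W$ gives $N_0=VBW+SN-NS$ with $S=V_0W$. Thus
\[
\wh N=(I+\epsilon S)(VAW+\epsilon VBW)(I+\epsilon S)^{-1},
\]
and $\tr(N^iN_0)=\tr(WN^iVB)=\tr(A^\pi A^iB)$.
\end{proof}

\begin{definition}
A \emph{realization} of $\wh A$ is a curve of real matrices $A(t)=A+tB+o(t)$, defined for $t$ in a neighbourhood of $0$, such that $A(t)^{\ep}\to A^{\ep}$ as $t\to0$. A \emph{nilpotent lift} of $\wh N$ is a curve $N(t)=N+tN_0+o(t)$ of real nilpotent matrices on such a neighbourhood.
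\end{definition}

\begin{lemma}\label{lem:reduce}
The matrix $\wh A$ has a realization if and only if $\wh N$ has a nilpotent lift. The same holds if both curves are required to be of class $C^k$ with $1\le k\le\infty$, to be analytic, or to have remainder $O(t^2)$. In each case the realization can be chosen so that $A(t)^{\ep}$ is analytic. If $\wh A^{\ep}$ exists, every realization satisfies
\begin{equation}\label{eq:derivative}
\wh A^{\ep}=A^{\ep}+\epsilon\,\frac{d}{dt}A(t)^{\ep}\Big|_{t=0}.
\end{equation}
\end{lemma}

\begin{proof}
Let $A(t)$ be a realization. By Lemma~\ref{lem:wang}, the reciprocal of every nonzero eigenvalue of $A(t)$ is an eigenvalue of $A(t)^{\ep}$. The eigenvalues of $\nu(A(t))$ tend to zero, while $A(t)^{\ep}$ stays bounded. Hence $\nu(A(t))$ is nilpotent for small $t$. It is a nilpotent lift with the same regularity as $A(t)$. Moreover $A(t)^{\ep}=\Psi(A(t))$, so the chain rule and Lemma~\ref{lem:block}(i) give \eqref{eq:derivative}.

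Conversely, let $N(t)$ be a nilpotent lift. Write $X=A+tB$ in the form \eqref{eq:local} and replace $\nu(X)$ by $N(t)$. The resulting curve $A(t)$ has the required regularity and first-order expansion, and $A(t)^{\ep}=\Psi(A+tB)$.
\end{proof}

A similarity by $S+\epsilon S_0$ transports nilpotent lifts through conjugation by $S+tS_0$. We may therefore replace $\wh N$ by any similar dual matrix.

\section{The dual core-EP inverse as a derivative}

In this section we show that, once the DCEPGI exists, the obvious trace conditions are the only obstruction to a $C^1$ realization. We use a block companion form of the type going back to \citet{Arn}.

Let $m=\lambda_1\ge\dots\ge\lambda_s$ be the sizes of the Jordan blocks of $N$, and let $N^jv_a$ $(1\le a\le s,\ 0\le j<\lambda_a)$ be a Jordan basis. Let $\mathcal M$ be the space of real polynomial $s\times s$ matrices $M(x)$ whose entries in row $b$ have degree less than $\lambda_b$. For $M\in\mathcal M$, define $\Phi(M)\in\R^{d\times d}$ by
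\[
\Phi(M)N^{\lambda_a-1}v_a=\sum_b M_{ba}(N)v_b,\qquad \Phi(M)N^jv_a=0\quad(j<\lambda_a-1).
\]
Put $\Lambda(x)=\diag(x^{\lambda_1},\dots,x^{\lambda_s})$. The matrix $N+\Phi(M)$ represents multiplication by $x$ on $\R[x]^s/(\Lambda-M)\R[x]^s$ in the basis $x^je_a$ $(j<\lambda_a)$. Therefore
\begin{equation}\label{eq:companion}
\det\big(xI-N-\Phi(M)\big)=\det\big(\Lambda(x)-M(x)\big).
\end{equation}
We write $\ord f$ for the order of vanishing of a polynomial $f$ at $x=0$.

\begin{lemma}\label{lem:order}
If $\wh N^m=O$, then $\wh N$ is similar, by a matrix of the form $I+\epsilon S$, to $N+\epsilon\Phi(M)$ for some $M\in\mathcal M$ with
\begin{equation}\label{eq:order}
\ord M_{ba}\ge\lambda_a+\lambda_b-m\qquad\text{for all }a,b.
\end{equation}
In particular, the first column of $M$ is zero.
\end{lemma}

\begin{proof}
Use the dual basis $\wh N^jv_a$ $(j<\lambda_a)$. The vector $\wh N^{\lambda_a}v_a$ has zero standard part, so it equals $\epsilon\sum_bM_{ba}(N)v_b$ for a unique $M\in\mathcal M$. This gives the similarity. Next,
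\[
0=\wh N^mv_a=\epsilon\sum_bN^{m-\lambda_a}M_{ba}(N)v_b ,
\]
so $x^{\lambda_b}$ divides $x^{m-\lambda_a}M_{ba}$, which is \eqref{eq:order}. For $a=1$ we get $\ord M_{b1}\ge\lambda_b$, and the degree bound forces $M_{b1}=0$.
\end{proof}

\begin{theorem}\label{thm:C1}
Let $\wh A=A+\epsilon B\in\DR^{n\times n}$ with $\Ind(A)=m$, and suppose that $\wh A^{\ep}$ exists. The following statements are equivalent:
\begin{enumerate}[\rm(i)]
\item $\wh A$ has a realization;
\item $\tr(A^\pi A^iB)=0$ for $0\le i<m$;
\item $\wh A$ has a $C^1$ realization for which $A(t)^{\ep}$ is analytic and \eqref{eq:derivative} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (iii)$\Rightarrow$(i) is trivial.

(i)$\Rightarrow$(ii): A nilpotent lift satisfies $\tr N(t)^{i+1}=0$. Differentiate at $t=0$ and apply Lemma~\ref{lem:block}(ii).

(ii)$\Rightarrow$(iii): By Lemma~\ref{lem:reduce}, it suffices to construct a $C^1$ nilpotent lift. By Lemmas~\ref{lem:block} and \ref{lem:order}, we may assume that $N_0=\Phi(M)$, where $M$ satisfies \eqref{eq:order}. This changes $N_0$ by a commutator with $N$, so we still have $\tr(N^iN_0)=0$ for $i<m$.

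We will link the Jordan blocks weakly and then correct one column. Let $E\in\mathcal M$ have ones in the positions $(a,a+1)$ and zeros elsewhere, and put $W=M+\delta E$ with a real parameter $\delta$. Let $Y\in\mathcal M$ have first column $(y_1(x),\dots,y_s(x))^T$ and all other columns zero. The coefficients of the polynomials $y_b$ form a vector $y\in\R^d$.

For $\alpha\subseteq\{1,\dots,s\}$ put $\lambda(\alpha)=\sum_{a\in\alpha}\lambda_a$, and let a subscript $\alpha$ denote a principal submatrix. Then
\begin{equation}\label{eq:minors}
\det\big(\Lambda-t(W+Y)\big)=\sum_\alpha(-t)^{|\alpha|}x^{d-\lambda(\alpha)}\det(W+Y)_\alpha .
\end{equation}
Let $\sigma_k=\lambda_1+\dots+\lambda_k$ and $\sigma_0=0$. For $1\le j\le d$, define $k(j)$ by $\sigma_{k(j)-1}<j\le\sigma_{k(j)}$. A set $\alpha$ contributes to $x^{d-j}$ only if $\lambda(\alpha)\ge j$, which forces $|\alpha|\ge k(j)$. Hence \eqref{eq:minors} equals
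\[
x^d+\sum_{j=1}^dt^{k(j)}f_j(t,\delta,y)\,x^{d-j}
\]
for certain polynomials $f_j$. They are affine in $y$, because $Y$ occupies one column. By \eqref{eq:companion}, the matrix $N+t\Phi(W+Y)$ is nilpotent whenever $f=(f_1,\dots,f_d)^T$ vanishes.

\smallskip
\emph{Step 1: $f(0,\delta,0)=0$ for every $\delta$.}
Fix $j$ and put $k=k(j)$. Only sets with $|\alpha|=k$ contribute to $f_j(0,\delta,0)$.

Suppose that $k=1$. Since $W$ and $M$ have the same diagonal, $f_j(0,\delta,0)$ is the coefficient of $tx^{d-j}$ in $\det(xI-N-tN_0)$. By Jacobi's formula it equals $-\tr(N^{j-1}N_0)=0$.

Suppose that $k\ge2$. If $1\in\alpha$, then $W_\alpha$ has a zero column. Otherwise, let $p<q$ be the two largest elements of $\alpha$. In each term of $\det W_\alpha$, at most one of the rows $p,q$ uses column $q$. So some row $b\in\{p,q\}$ uses a column $a\le p$. This entry is on or below the diagonal, and thus equals $M_{ba}$. By \eqref{eq:order}, its order is at least $\lambda_p+\lambda_q-\lambda_1$. The set $\alpha'=(\alpha\setminus\{p,q\})\cup\{1\}$ has $k-1$ elements, and therefore
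\[
\ord\big(x^{d-\lambda(\alpha)}\det W_\alpha\big)\ge d-\lambda(\alpha')\ge d-\sigma_{k-1}>d-j .
\]
This proves the claim. Consequently
\begin{equation}\label{eq:affine}
f(t,\delta,y)=t\,g(t,\delta)+\mathcal J(t,\delta)\,y
\end{equation}
for a polynomial vector $g$ and a polynomial $d\times d$ matrix $\mathcal J$.

\smallskip
\emph{Step 2: $\det\mathcal J(0,\delta)$ is not the zero polynomial.}
Row $j$ of $\mathcal J(0,\delta)$ has degree at most $k(j)-1$ in $\delta$. Its coefficient of $\delta^{k(j)-1}$ is obtained by replacing $W$ with $E$. The only cycles in the directed graph of $E+Y$ are $1\to2\to\dots\to k\to1$, so
\[
\det\big(\Lambda-t(E+Y)\big)=x^d-\sum_{k=1}^st^kx^{d-\sigma_k}y_k(x).
\]
After this replacement, $f_j$ is minus the coefficient of $x^{\sigma_{k(j)}-j}$ in $y_{k(j)}$. Each coordinate of $y$ occurs for exactly one $j$. Hence the coefficient of $\delta^{\sum_j(k(j)-1)}$ in $\det\mathcal J(0,\delta)$ is $\pm1$.

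\smallskip
\emph{Step 3: construction of the curve.}
Let $\mu$ be the order of $\det\mathcal J(0,\delta)$ at $\delta=0$, and choose an odd integer $\rho>\mu$. Then $\det\mathcal J(\delta^\rho,\delta)$ also has order $\mu$. By Cramer's rule,
\[
y(\delta)=-\delta^\rho\,\mathcal J(\delta^\rho,\delta)^{-1}g(\delta^\rho,\delta)
\]
is analytic near $0$ and $y(0)=0$. By \eqref{eq:affine}, $f(\delta^\rho,\delta,y(\delta))=0$. Let $Y(\delta)$ be the corresponding matrix, and put
\[
\Theta(\delta)=\Phi\big(M+\delta E+Y(\delta)\big),\qquad N(t)=N+t\,\Theta(t^{1/\rho}).
\]
The matrix $N(t)$ is real and nilpotent for small $t$ of either sign. Its derivative is $\Theta(\delta)+\rho^{-1}\delta\,\Theta'(\delta)$ with $\delta=t^{1/\rho}$. This is continuous and equals $N_0$ at $t=0$.
\end{proof}

Step 1 shows that the existence of the DCEPGI forces all the nonlinear equations of the complex tangent cone of \citet{PPY} to hold. The direction $E$ is in essence one of the regular elements used in that paper, and the correction of one column is the classical method of pole assignment.

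\begin{example}\label{ex:main}
Let $\wh A=\diag(J_2,\epsilon C)$ with $C$ real. Then $m=2$ and $\wh A^2=O$, so the DCEPGI exists for every $C$. By Theorem~\ref{thm:C1}, a realization exists if and only if $\tr C=0$. In particular, a DCEPGI need not come from any derivative. For $C=\diag(1,-1)$, the $C^1$ curve
\[
A(t)=\begin{bmatrix}0&-t^2&-\frac12t|t|^{1/2}&\frac12t|t|^{1/2}\\1&0&0&0\\0&|t|^{3/2}&t&0\\0&|t|^{3/2}&0&-t\end{bmatrix}
\]
has characteristic polynomial $x^4$ and is a realization.

The existence hypothesis cannot be dropped from Theorem~\ref{thm:C1}. The matrix $\epsilon\diag(1,-1)$ satisfies (ii). It has no nilpotent lift, because the limit of the nilpotent matrices $N(t)/t$ would be $\diag(1,-1)$.
\end{example}

\section{Dual Schur decomposition}

We now ask when the fractional powers of $t$ can be avoided.

\begin{definition}
A square matrix over $\F[\epsilon]$ is \emph{triangularizable} (\emph{strictly triangularizable}) if it is similar over $\F[\epsilon]$ to an upper triangular (strictly upper triangular) matrix. A \emph{Schur decomposition} of a dual real or dual complex matrix is an expression $\wh Q\wh T\wh Q^*$ over the same ring, with $\wh Q^*\wh Q=I$ and $\wh T$ upper triangular.
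\end{definition}

If $S$ is nonsingular, the QR factors of $S+tS_0$ are analytic in the real variable $t$. Hence every invertible dual matrix has a QR factorization, and a Schur decomposition exists exactly when the matrix is triangularizable.

\begin{lemma}\label{lem:formal}
If $N+tN_0+t^2N_1+\cdots$ is a nilpotent matrix over $\F[[t]]$, then $N+\epsilon N_0$ is strictly triangularizable.
\end{lemma}

\begin{proof}
Take a nonzero null vector over $\F((t))$. After multiplication by a power of $t$, its entries lie in $\F[[t]]$ and one of them is a unit. It then extends to a basis over $\F[[t]]$, in which the matrix has zero first column. The complementary diagonal block is nilpotent, so induction gives a strictly triangular form over $\F[[t]]$. Reduce it modulo $t^2$.
\end{proof}

\begin{theorem}\label{thm:smooth}
Let $\wh A\in\DR^{n\times n}$ have nilpotent block $\wh N$. The following statements are equivalent:
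\begin{enumerate}[\rm(i)]
\item $\wh A$ has an analytic realization;
\item $\wh A$ has a $C^\infty$ realization;
\item $\wh N$ is strictly triangularizable.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:reduce}. Clearly (i) implies (ii). The Taylor series of a $C^\infty$ nilpotent lift is nilpotent over $\R[[t]]$, so (ii) implies (iii) by Lemma~\ref{lem:formal}. Finally, let $\wh N=(S+\epsilon S_0)(T+\epsilon T_0)(S+\epsilon S_0)^{-1}$ with $T$ and $T_0$ strictly upper triangular. Replacing $\epsilon$ by $t$ gives an analytic nilpotent lift.
\end{proof}

Suppose that $\wh A^{\ep}$ exists and $m\le2$. Then $\wh N^2=O$, that is, $N^2=O$ and $NN_0=-N_0N$. Hence $N_0$ induces a linear map $C$ on $\nl(N)/\rg(N)$.

\begin{theorem}\label{thm:two}
Let $\wh A=A+\epsilon B\in\DR^{n\times n}$ with $\Ind(A)\le2$, and suppose that $\wh A^{\ep}$ exists. The following statements are equivalent:
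\begin{enumerate}[\rm(i)]
\item $\wh A$ has an analytic realization;
\item $\wh A$ has a realization of the form $A+tB+O(t^2)$;
\item $C$ is nilpotent.
\end{enumerate}
For rational $A$ and $B$, they can be tested in polynomial time.
\end{theorem}

\begin{proof}
Identify $\nl(N)/\rg(N)$ with a complement of $\rg(N)$ in $\nl(N)$. For $w$ in a basis of this complement, write $N_0w=Cw+Nw'$. Let $v$ run through a basis of a complement of $\nl(N)$. In the dual basis formed by the vectors $v$, $\wh Nv$ and $w-\epsilon w'$, we have
\[
\wh N=\begin{bmatrix}O&O&O\\I&O&O\\O&O&\epsilon C\end{bmatrix}.
\]
If $C$ is nilpotent, replacing $\epsilon$ by $t$ gives an analytic nilpotent lift. Thus (iii)$\Rightarrow$(i)$\Rightarrow$(ii).

Assume (ii), and let $N(t)=N+tN_0+t^2Z(t)$ be a nilpotent lift in this basis, with $Z(t)$ bounded. Put $t=\tau^2$ and $D=\diag(\tau^2I,I,\tau I)$. Then
\[
\tau^{-2}D^{-1}N(t)D=\begin{bmatrix}O&Z_{12}(t)&O\\I&O&O\\O&O&C\end{bmatrix}+O(\tau).
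\]
Every limit point as $\tau\to0$ is nilpotent and has $C$ as a direct summand. This gives (iii).

By Lemma~\ref{lem:block}(ii), we may replace $\wh N$ by the restriction of $A+\epsilon A^\pi B$ to $\nl(A^m)$. The map $C$ is then found by rational linear algebra.
\end{proof}

Thus the matrix $\diag(J_2,\epsilon,-\epsilon)$ of Example~\ref{ex:main} has a $C^1$ realization but no $C^2$ realization.

\section{Relations with systems of polynomial equations}

In this section we show that the picture changes completely at index three. Let $\F$ be any field. After homogenization, every system of equations of degree at most two with integer coefficients has the form
\begin{equation}\label{eq:system}
y\in\F^p,\qquad y_1=1,\qquad y^TQ_iy=0\quad(1\le i\le h),
\end{equation}
where $h\ge1$ and the $Q_i$ are integer matrices. We assume that the list $Q_1,\dots,Q_h$ includes the matrices $e_1e_k^T-e_ke_1^T$ for $2\le k\le p$. Adding them does not change the solutions.

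\begin{theorem}\label{thm:hard}
From \eqref{eq:system} one can construct, in polynomial time and independently of $\F$, an integer dual matrix $\wh H=H+\epsilon H_0$ with $H^2=O$ and $\wh H^3=O$ such that, for $\wh H^+=\diag(\wh H,J_3)$, the following statements are equivalent:
\begin{enumerate}[\rm(i)]
\item the system \eqref{eq:system} is solvable;
\item $\wh H$ is strictly triangularizable over $\F[\epsilon]$;
\item $\wh H$ is triangularizable over $\F[\epsilon]$;
\item $\wh H^+$ is triangularizable over $\F[\epsilon]$.
\end{enumerate}
For $\F=\R$, they are also equivalent to each of the following:
\begin{enumerate}[\rm(i)]
\setcounter{enumi}{4}
\item $\wh H^+$ has an analytic realization;
\item $\wh H^+$ has a realization with remainder $O(t^2)$.
\end{enumerate}
Moreover, over $\R$, the matrix $\wh H^+$ always has a DCEPGI and a $C^1$ realization, and its standard part has index $3$.
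\end{theorem}

The idea is to make the second-order term of a curve act as a static output feedback on a fixed linear system. Pole placement by such feedback is NP-hard \citep{Fu}. \citet{Liu} proved that stabilization by such feedback is $\exists\R$-complete, by placing polynomial equations in separate coefficients of a characteristic polynomial. Our first lemma is an encoding of that kind. It must also tolerate a pole of rank one in the feedback, which will be caused by the block $J_3$.

Put $L=2h+1$ and
\[
G(\zeta)=-\frac{\zeta^L}{1-\zeta^L}\,e_1e_1^T+\sum_{i=1}^h\zeta^{L+h+i}Q_i .
\]
For Laurent polynomials in a variable $w$, we write $a\equiv b$ if $a-b\in w\F[w]$. We apply this notation entrywise to matrices and coefficientwise to power series in $\zeta$.

\begin{lemma}\label{lem:feedback}
\begin{enumerate}[\rm(i)]
\item If $y$ solves \eqref{eq:system}, then $(1-\zeta^L)\det(I-yy^TG)=1$.
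\item Let $K=w^{-1}K_{-1}+K_0+wK_1+\cdots$ be a Laurent polynomial matrix over $\F$ with $\rank K_{-1}\le1$. If $(1-\zeta^L)\det(I-KG)\equiv1$, then \eqref{eq:system} is solvable.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\det(I-yy^TG)=1-y^TGy=1/(1-\zeta^L)$.

(ii) The hypothesis gives $\det(I-KG)\equiv1+\zeta^L+\zeta^{2L}+\cdots$. Expand the determinant in principal minors of $KG$. Minors of order $r$ are divisible by $\zeta^{rL}$. So only $-\tr(KG)$ contributes to the powers $\zeta^L$ and $\zeta^{L+h+i}$, and we obtain
\begin{equation}\label{eq:linear}
e_1^TKe_1\equiv1,\qquad \tr(KQ_i)\equiv0 .
\end{equation}
Now consider the exponent $2L+h+i$, which is less than $3L$. It does not occur in $G$. Its only expression as a sum of two exponents of $G$ is $L+(L+h+i)$. The sum of the principal minors of order two has polarization $\tr X_1\tr X_2-\tr(X_1X_2)$. Taking $X_1=-Ke_1e_1^T$ and $X_2=KQ_i$, and using \eqref{eq:linear}, we get
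\begin{equation}\label{eq:quadratic}
(e_1^TK)Q_i(Ke_1)\equiv(e_1^TKe_1)\tr(KQ_i)\equiv0 .
\end{equation}
For the matrices $e_1e_k^T-e_ke_1^T$ in the list, \eqref{eq:linear} says that $Ke_1\equiv K^Te_1$. Thus $(K_{-1})_{11}=0$ and $(K_{-1})_{1k}=(K_{-1})_{k1}$. The principal minor of $K_{-1}$ on $\{1,k\}$ is therefore $-(K_{-1})_{k1}^2$, and it vanishes by the rank condition. So the first row and column of $K$ have no pole. Setting $w=0$ in \eqref{eq:quadratic} shows that $y=K_0e_1=K_0^Te_1$ solves \eqref{eq:system}.
\end{proof}

Next we construct $\wh H$. There are integer matrices $F,P,R$, with $F$ of order $q=L+2Lp$, such that
\begin{equation}\label{eq:state}
G(\zeta)=\zeta^2R(I-\zeta F)^{-1}P,\qquad \det(I-\zeta F)=1-\zeta^L .
\end{equation}
Indeed, write a vector of $\F^q$ as $(a;b)=(a_0,\dots,a_{L-1};b_0,\dots,b_{2L-1})$ with $a_j\in\F$ and $b_j\in\F^p$, and set
\begin{gather*}
F(a;b)=(a_{L-1},a_0,\dots,a_{L-2};0,b_0,\dots,b_{2L-2}),\\
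Pu=(u_1,0,\dots,0;u,0,\dots,0),\qquad R(a;b)=-a_{L-2}e_1+\sum_{i=1}^hQ_ib_{L+h+i-2}.
\end{gather*}

Take spaces $V_0,\dots,V_{19}$, with $V_i=\F^q$ for $6\le i\le15$ and $V_i=\F^p$ otherwise. Join them by the arrows
\[
V_0\to\cdots\to V_5\xrightarrow{\,P\,}V_6\to\cdots\to V_{15}\xrightarrow{\,R\,}V_{16}\to\cdots\to V_{19},\qquad V_{15}\xrightarrow{\,F\,}V_6,
\]
where the unlabelled arrows are identities. On $\bigoplus V_i$, let $H$ be the sum of the arrows $V_i\to V_{i+1}$ with $i$ divisible by $3$. Let $H_0$ be the sum of all the other arrows, including $F$. On any path, two arrows of $H$ are separated by at least two arrows of $H_0$. Hence $H^2=HH_0H=O$ and $\wh H^3=O$.

We represent $J_3$ by three further one-dimensional spaces $V_{20}\to V_{21}\to V_{22}$. For the rest of the section, write $\wh H^+=N+\epsilon N_0$. Give $V_i$ the level $\ell_i$, where
\begin{gather*}
(\ell_0,\dots,\ell_{19})=(0,7,4,\ 1,8,5,\ 2,9,6,\ 3,10,7,\ 4,11,8,\ 5,12,9,\ 6,13),\\
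(\ell_{20},\ell_{21},\ell_{22})=(0,7,14).
\end{gather*}
Every arrow of $N$ raises the level by $7$, and every arrow of $N_0$ lowers it by $3$.

We now use a diagonal scaling as in Lidskii's perturbation theory \citep{MBO}. Let $Z$ be any matrix over $\F$ with blocks $Z_{b,a}:V_a\to V_b$. Put $t=\tau^{10}$, and let $D$ act on $V_i$ as $\tau^{\ell_i}$. Then
\begin{equation}\label{eq:scale}
\tau^{-7}D(N+tN_0+t^2Z)D^{-1}=N+N_0+Z^\tau,\qquad Z^\tau_{b,a}=\tau^{13+\ell_b-\ell_a}Z_{b,a}.
\end{equation}
Define polynomials $c_{jk}$ in the entries of $Z$ by
\[
\det\big(I-z(N+tN_0+t^2Z)\big)=\sum_{j,k}c_{jk}(Z)\,z^jt^k .
\]

\begin{lemma}\label{lem:leading}
The polynomial $c_{jk}$ is identically zero if $10k<7j-1$. If a matrix $Z$ over $\F$ satisfies
\begin{equation}\label{eq:vanish}
c_{jk}(Z)=0\quad\text{whenever } j\ge1\text{ and }7j-1\le10k\le7j,
\end{equation}
then \eqref{eq:system} is solvable.
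\end{lemma}

\begin{proof}
By \eqref{eq:scale},
\[
\Delta:=\det\big(I-z(N+N_0+Z^\tau)\big)=\sum_{j,k}c_{jk}(Z)\,z^j\tau^{10k-7j}.
\]
All levels except $\ell_{22}=14$ lie between $0$ and $13$. So the only negative power of $\tau$ in $Z^\tau$ is $\tau^{-1}$, and it occurs only in the last column. Hence $\tau\Delta$ is a polynomial, which proves the first claim. Condition \eqref{eq:vanish} now says that $\Delta\in1+\tau\F[\tau,z]$.

Keep the blocks $Z_{b,a}$ with $b\in\{0,3,20\}$ and $a\in\{19,16,22\}$, and replace all the others by zero. A deleted block has $\ell_b\ge2$ or $\ell_a\le11$. Its exponent in \eqref{eq:scale} is at least $1$ if it lies in the last column, and at least $2$ otherwise. Every term of $\Delta$ that involves it is therefore divisible by $\tau$. So we still have $\Delta\in1+\tau\F[\tau,z]$.

Put $\zeta=z^{10}$ and $\Gamma=z\big(I-z(N+N_0)\big)^{-1}$. The only cycle of arrows is $V_6\to\dots\to V_{15}\to V_6$, of length $10$. Thus $\det(I-z(N+N_0))=\det(I-\zeta F)$, and
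\begin{equation}\label{eq:factor}
\Delta=(1-\zeta^L)\det(I-Z^\tau\Gamma).
\end{equation}
Summing over paths and using \eqref{eq:state} gives $\Gamma_{19,0}=G(\zeta)$. In the same way, the part of $\Gamma$ that maps $V_0\oplus V_3\oplus V_{20}$ to $V_{19}\oplus V_{16}\oplus V_{22}$ is
\[
\begin{bmatrix}G&z^{-3}G&0\\z^{-3}G&z^{-6}G&0\\0&0&z^3\end{bmatrix}
=\begin{bmatrix}I&0\\z^{-3}I&0\\0&1\end{bmatrix}
\begin{bmatrix}G&0\\0&z^3\end{bmatrix}
\begin{bmatrix}I&z^{-3}I&0\\0&0&1\end{bmatrix}.
\]
Put $w=\tau z^{-3}$. The identity $\det(I-XY)=\det(I-YX)$ turns \eqref{eq:factor} into
\begin{equation}\label{eq:bordered}
\Delta=(1-\zeta^L)\det\begin{bmatrix}I-K'G&-w^{-1}v\\-u^TG&1-w^{-1}Z_{20,22}\end{bmatrix},
\end{equation}
where
\begin{gather*}
K'=Z_{0,19}+w(Z_{0,16}+Z_{3,19})+w^2Z_{3,16},\\
v=Z_{0,22}+wZ_{3,22},\qquad u^T=Z_{20,19}+wZ_{20,16}.
\end{gather*}
The monomials $w^a\zeta^b=\tau^az^{10b-3a}$ are distinct. Hence the right side of \eqref{eq:bordered}, viewed as a series in $w$ and $\zeta$, is $\equiv1$. Since $G(0)=O$, its coefficient of $\zeta^0$ is $1-w^{-1}Z_{20,22}$. So $Z_{20,22}=0$. Taking the Schur complement of the last entry gives
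\[
(1-\zeta^L)\det(I-KG)\equiv1,\qquad K=K'+w^{-1}vu^T .
\]
The coefficient of $w^{-1}$ in $K$ is $Z_{0,22}Z_{20,19}$, which has rank at most one. Lemma~\ref{lem:feedback}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The matrix $\wh H$ has order $10(p+q)$, and its entries are $0$, $\pm1$ and entries of the $Q_i$. So it is computable in polynomial time.

(i)$\Rightarrow$(ii): Let $y$ be a solution, and let $Z$ have the single nonzero block $Z_{0,19}=yy^T$. Then $Z^\tau=Z$. By \eqref{eq:factor} and Lemma~\ref{lem:feedback}(i), $\Delta=1$. Hence $N+N_0+Z$ is nilpotent, and by \eqref{eq:scale} so is $N+tN_0+t^2Z$. Restrict this matrix to $V_0\oplus\dots\oplus V_{19}$ and apply Lemma~\ref{lem:formal}.

The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are clear.

(iv)$\Rightarrow$(i): Let $\wh H^+=(S+\epsilon S_0)(T+\epsilon T_0)(S+\epsilon S_0)^{-1}$ with $T$ and $T_0$ upper triangular. The matrix $T$ is nilpotent, so its diagonal is zero. Replacing $\epsilon$ by $t$ gives a matrix $X(t)=N+tN_0+t^2Z(t)$ over $\F[[t]]$ whose eigenvalues are multiples of $t$. Thus $\sum_kc_{jk}(Z(t))t^k$, the coefficient of $z^j$ in $\det(I-zX(t))$, is divisible by $t^j$. Let $j\ge1$ and $7j-1\le10k\le7j$. Then $k<j$, and $c_{jk'}$ is identically zero for $k'<k$ by Lemma~\ref{lem:leading}. Comparing coefficients of $t^k$ gives $c_{jk}(Z(0))=0$. So $Z(0)$ satisfies \eqref{eq:vanish}, and (i) follows.

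Now let $\F=\R$. The matrix $\wh H^+$ is its own nilpotent block. So (ii) implies (v) by Theorem~\ref{thm:smooth}, and (v) implies (vi).

(vi)$\Rightarrow$(i): By Lemma~\ref{lem:reduce}, there is a nilpotent lift $N+tN_0+t^2Z(t)$ with $Z(t)$ bounded. For each $j\ge1$ we have $\sum_kc_{jk}(Z(t))t^k=0$. For the pairs $(j,k)$ in \eqref{eq:vanish}, division by $t^k$ gives $c_{jk}(Z(t))=O(t)$. Any limit point of $Z(t)$ as $t\to0$ therefore satisfies \eqref{eq:vanish}, and (i) follows.

Finally, $N=\diag(H,J_3)$ has index $3$ and $(\wh H^+)^3=O$. So the DCEPGI exists by Lemma~\ref{lem:block}(i). The matrix $N^iN_0$ changes levels by $7i-3\ne0$, so its trace is zero. Theorem~\ref{thm:C1} then gives a $C^1$ realization.
\end{proof}

Recall that $\exists\R$ is the class of problems reducible in polynomial time to the real solvability of integer polynomial systems. It contains NP, and solvability of quadratic systems over $\R$ is complete for it \citep{SS}. Over any field, solvability of quadratic systems is NP-hard, since the equations $x^2=x$, $z=xy$ and $z=1-x$ describe Boolean circuits.

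\begin{corollary}\label{cor:schur}
For every field $\F$, deciding whether an integer dual matrix $\wh A=A+\epsilon B$ is triangularizable over $\F[\epsilon]$ is polynomial-time equivalent to deciding whether an integer quadratic system is solvable in $\F$. In particular, the existence of a Schur decomposition is $\exists\R$-complete in the real case and NP-hard in the complex case. All of this remains true under the restrictions $A^2=O$ and $\wh A^3=O$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:hard} gives one reduction. For the other, the conditions $\wh A\wh S=\wh S\wh T$ and $\wh S\wh S'=I$, with $\wh T$ triangular, form a quadratic system in the entries of $\wh S$, $\wh S'$ and $\wh T$.
\end{proof}

The bound of two on the size of the Jordan blocks of $A$ is sharp in the complex case. By \citet[Theorem 5.2]{QC}, every dual complex matrix with diagonalizable standard part is triangularizable.

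\begin{corollary}\label{cor:real}
For rational dual matrices, the existence of an analytic (equivalently, $C^\infty$) realization is $\exists\R$-complete. For each $k\ge2$, the existence of a $C^k$ realization is $\exists\R$-hard. Both statements remain true for matrices $A+\epsilon B$ with $\Ind(A)=3$ that have a DCEPGI and a $C^1$ realization.
\end{corollary}

\begin{proof}
A $C^2$ realization has remainder $O(t^2)$, so both hardness claims follow from Theorem~\ref{thm:hard}. For membership in $\exists\R$, use Lemma~\ref{lem:block}(ii) to compute a rational dual matrix similar to $\wh N$. Its strict triangularizability is a quadratic system as above, and Theorem~\ref{thm:smooth} applies.
\end{proof}

\section{Conclusion}

An existing DCEPGI gives the derivative of the core-EP inverse along a $C^1$ curve exactly when $m$ linear conditions on the infinitesimal part hold. Asking for an analytic curve leads to a triangularization problem, which is easy for $m\le2$ and $\exists\R$-complete for $m=3$. The dual core-EP decomposition always exists, but deciding whether a full Schur decomposition exists is as hard as deciding the solvability of polynomial systems.

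The following problems are not settled here:
\begin{itemize}
\item Characterize the dual real matrices that have a $C^1$ realization but no DCEPGI.
\item Decide whether a $C^2$ realization always implies an analytic one. We have proved this only in the settings of Theorems~\ref{thm:two} and \ref{thm:hard}.
\item Extend Corollary~\ref{cor:real} to each fixed index $m>3$, under the assumption that the DCEPGI exists.
\end{itemize}

\end{document}
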